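# Copy-Optimal Quantum State Learning with Switching Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a $d$-dimensional quantum state of rank at most $r$ from single-copy basis measurements, when the learner may change its basis only a limited number of times. Known algorithms with nearly optimal copy complexity for mixed states use a number of bases that grows with the dimension or with the target accuracy. We show that neither dependence is needed: $O(r)$ adaptively chosen bases and $O(dr^2/\gamma)$ copies suffice for infidelity $\gamma$, with no logarithmic factors. Conversely, every learner that switches at most $S$ times needs $\Omega\big((dr^2/\gamma)\exp(cr/(S+1))\big)$ copies. The smallest switching budget compatible with optimal copy complexity is therefore of order $r$, for every dimension, every rank and every sufficiently small error. The same conclusion holds in trace norm, where the bases can be fixed in advance.

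## 1. Introduction

Quantum state tomography is the task of learning an unknown density matrix from measurements of independent copies. It is the noncommutative version of learning a discrete distribution, and its sample complexity is a central subject of quantum learning theory.

The usual model charges the learner for copies and lets it change its measurement for free. Good algorithms use this freedom heavily. They draw many random bases to see the state from all directions. To achieve small infidelity, they also realign the measurement repeatedly, so that large eigenvalues do not hide small ones. In a laboratory, however, repeating a measurement is often much cheaper than setting up a new one.

In this paper we determine, up to absolute constants, how many changes of basis copy-optimal tomography requires.

### 1.1 Motivating Examples

**Programmable processors.** A new basis requires a new circuit to be compiled and loaded, after which many shots can be taken quickly. This motivates the work on setting-efficient tomography of Brandão et al. (2020), Cho et al. (2026), and Cho and Kim (2026).

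**Adaptive optical experiments.** Mahler et al. (2013) showed experimentally that realigning the apparatus improves the infidelity of a qubit estimate quadratically. In higher dimension, each realignment can require a whole new collection of settings.

### 1.2 Problem Formulation

The unknown state is a positive semidefinite (PSD) matrix $\rho\in\mathbb C^{d\times d}$ of trace one and rank at most $r$. Throughout, $d\ge2$ and $1\le r\le d$. For each copy, the learner chooses an orthonormal basis $u_1,\dots,u_d$ of $\mathbb C^d$ and observes outcome $i$ with probability $u_i^*\rho u_i$.

#### 1.2.1 Admissible Policies

A policy chooses each basis using all earlier outcomes and private randomness, and finally outputs a state $\hat\rho$.

**Definition 1.** An *$S$-switch policy* is a policy whose basis changes between consecutive copies at most $S$ times on every run.

Such a policy uses at most $S+1$ bases. It sees every outcome immediately and may use the data to decide when to switch.

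#### 1.2.2 Infidelity and Optimal Copy Complexity

Our main loss is the infidelity $1-F(\rho,\hat\rho)$, where $F(\rho,\hat\rho)=\|\sqrt\rho\sqrt{\hat\rho}\|_1^2$. It controls the trace norm through the standard inequality
$$\|\rho-\hat\rho\|_1\le2\sqrt{1-F(\rho,\hat\rho)}.\tag{1}$$
Let $n_S^*(d,r,\gamma)$ be the least number of copies with which some $S$-switch policy attains infidelity at most $\gamma$, with probability at least $2/3$, on every state of rank at most $r$.

#### 1.2.3 Research Questions

A rank-$r$ state has about $dr$ parameters, and one basis reveals about $d$ numbers. This suggests that order $r$ bases might be enough, but it says nothing about noise. We ask:

1. Is optimal copy complexity attainable with a budget that does not grow with the accuracy?
2. If so, how must the budget depend on $d$ and $r$?
3. How many extra copies does a smaller budget force?

### 1.3 Main Results and Technical Highlights

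**A copy-optimal algorithm with $O(r)$ switches.** We prove that
$$n_S^*(d,r,\gamma)\le C\,\frac{dr^2}{\gamma}\qquad\text{whenever }S\ge Cr.$$
The algorithm runs in epochs and removes a window of eigenvalues in each. Its cost is amortized: an eigenvalue pays for a constant number of bases over the whole run, however many epochs there are. The guarantee extends to approximately low-rank states.

**A matching lower bound.** For every $S$ and every $\gamma$ below an absolute constant,
$$n_S^*(d,r,\gamma)\ge c\,\frac{dr^2}{\gamma}\exp\Big(\frac{cr}{S+1}\Big).$$
Hence a policy that is copy-optimal up to a constant factor uses $\Omega(r)$ bases.

**Methodological contributions.** The upper bound uses explicit bases that read $q$ chosen rows of the state with $O(q)$ switches, without bias from the other entries. The lower bound gives the analyst a noisy version of the state that the policy never sees. This side information predicts the outcome probabilities of adaptively chosen bases.

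#### 1.3.1 Comparison with Prior Work

In the table, $\epsilon$ denotes trace-norm error.

| Work | Guarantee | Bases | Copies |
|---|---|---|---|
| Baldwin et al. (2016) | exact recovery of generic states | $4r+1$ | exact probabilities |
| Guţă et al. (2020) | trace norm | $d+1$ | $O(dr^2\log d/\epsilon^2)$ |
| Cho et al. (2026) | trace norm | polynomial growth in $1/\epsilon$ | nearly $dr^2/\epsilon^2$ |
| Chen et al. (2023) | infidelity | one per copy | $O(dr^2\log^2(r/\gamma)/\gamma)$ |
| Proposition 1 | trace norm | $O(r)$ | $O(dr^2/\epsilon^2)$ |
| Theorem 1 | infidelity | $O(r)$ | $O(dr^2/\gamma)$ |

Cho and Kim (2026) point out that the number of settings in Brandão et al. (2020) and Cho et al. (2026) grows polynomially with the inverse accuracy. For pure states, they obtain optimal copy complexity with a nearly minimal number of settings. We resolve the question for all ranks, including in infidelity. Their measurements have shallow circuits, whereas we allow arbitrary bases.

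The factor $dr^2/\gamma$ in our lower bound is known: see Chen et al. (2023) for full rank and Nayak and Zhou (2026) for general rank. The exponential factor is the new part.

### 1.4 Notations and Organization

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. A subspace is identified with its orthogonal projector $P$, and $\rho_P=P\rho P$. A scalar added to an operator on $P$ denotes that multiple of $P$. For a PSD matrix $A$ with eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, define its tail and its effective rank by
$$\tau_k(A)=\sum_{b>k}\lambda_b(A),\qquad \kappa_x(A)=\sum_b\min\{1,\lambda_b(A)/x\}.$$
The letters $C,c$ denote positive absolute constants that may change between occurrences.

Section 2 reviews related work. Section 3 presents the algorithms and the lower bound, and Section 4 treats general spectra. Section 5 describes the two main tools. All proofs are in the appendices.

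## 2. Related Literature

### 2.1 Tomography and Low-Rank Recovery

Voroninski (2013) proved stable recovery of pure states from a constant number of random bases. Our preliminary estimator follows the usual compressed sensing argument. It combines a mixed $\ell_1/\ell_2$ isometry property (Chen et al. 2015) with the observation that positivity can replace regularization (Kabanava et al. 2016).

Projecting out large eigenvalues to expose small ones is the approach of Chen et al. (2023) and Flammia and O'Donnell (2024). The latter work also uses the Bures $\chi^2$ divergence, a regularized form of which appears in our estimator. Our explicit bases adapt the quadratic-phase constructions behind mutually unbiased bases and weighted 2-designs (Roy and Scott 2007).

### 2.2 Learning with Limited Switches

Definition 1 is the hard switching budget that Simchi-Levi and Xu (2019) study for bandits. Our thresholds decrease by repeated square roots, as do the epoch schedules of Cesa-Bianchi et al. (2013) and Perchet et al. (2016).

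## 3. Low-Rank States

**Algorithmic notations.** Fix a precision $\eta\in(0,1]$, and let $m=\lceil C_0d/\eta\rceil$ for a large absolute constant $C_0\ge1$. To *visit* an orthonormal basis $u_1,\dots,u_D$ of a subspace, complete it to a basis of $\mathbb C^d$, measure $m$ copies, and record the empirical frequencies $\hat p_1,\dots,\hat p_D$. A visit costs at most one switch.

### 3.1 The Fit Algorithm

Given orthonormal bases $(u_{j,i})_{i\le D}$ for $j=1,\dots,s$, define
$$\mathcal N(X)=\frac1s\sum_{j,i}|u_{j,i}^*Xu_{j,i}|.$$

**Lemma 1.** *For all integers $D,k\ge1$ there are at most $Ck$ orthonormal bases of $\mathbb C^D$ such that every Hermitian $X$ satisfies*
$$\|X\|_F\le14\,\mathcal N(X)+\frac{\|X\|_1}{8\sqrt k}.\tag{2}$$

We fix one such family for each $(D,k)$. The proof shows that random bases work with high probability.

> **Algorithm 1: Fit$(P,k)$.** Visit the bases of Lemma 1 in the subspace $P$. Return a PSD operator $\hat\sigma$ on $P$ that minimizes $\sum_{j,i}|\hat p_{j,i}-u_{j,i}^*\hat\sigma u_{j,i}|$.

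**Proposition 1.** *Let $\epsilon\in(0,1)$ and $\eta=c\epsilon^2/r$. Then Fit$(I,r)$ uses $O(r)$ fixed bases and $O(dr^2/\epsilon^2)$ copies. If $\rho$ has rank at most $r$, its normalized output satisfies $\|\hat\rho-\rho\|_1\le\epsilon$ with probability at least $2/3$.*

### 3.2 The Look-Ahead Peeling Algorithm

To control infidelity, one could run Fit, project out the large eigenvalues and repeat. This has two drawbacks.

- Running Fit with $k=r$ at every scale multiplies the number of switches by the number of scales, which grows with $1/\gamma$.
- Running it with a smaller $k$ lets the unmodeled eigenvalues perturb the estimated eigenvectors. Part of each removed eigenvector then remains in the residual subspace and must be learned again.

Our algorithm addresses both. Its first ingredient chooses $k$ from the data.

> **Algorithm 2: Sketch$(P,\theta)$.** For $k=1,2,4,\dots$, compute $\hat\sigma=\mathrm{Fit}(P,k)$. Return $(k,\hat\sigma)$ as soon as $\operatorname{tr}\hat\sigma\le k\theta$ and $\tau_k(\hat\sigma)\le k\sqrt{\theta\eta}$. If $P=0$, return $(1,0)$.

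The second ingredient is a procedure Read$(V,P,s)$, described in Section 5.1. For $V\subseteq P$ and $s\ge\dim V$, it returns an unbiased estimate of $V\rho P$ using $O(s)$ visits.

The third is a weighted norm. For a positive definite $M$ with eigenpairs $(\mu_a,v_a)$, let
$$\|X\|_M^2=\sum_{a,b}\frac{|v_a^*Xv_b|^2}{\mu_a+\mu_b}.$$

> **Algorithm 3: Look-Ahead Peeling (LAP).**
>
> **Input:** $r$ and $\eta$. The constants $\Lambda\ge256$ and $C_1$ are absolute.
>
> **Initialization:** $P_1=I$ and $\theta_1=\hat t_1=1$.
>
> **Policy:** For $l=1,2,\dots$, while $\theta_l>\Lambda\eta$, set $\alpha_l=\sqrt{\theta_l\eta}$ and run the following epoch.
>
> 1. *Locate.* Compute $(k,\hat\sigma)=\mathrm{Sketch}(P_l,\theta_l)$. Within $P_l$, let $W$ be the spectral subspace of $\hat\sigma$ for $[0,\alpha_l]$. For $i\ge0$, let $V_i$ be the one for $(2^i\alpha_l,2^{i+1}\alpha_l]$, and put $W_i=W+V_0+\dots+V_i$.
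> 2. *Look ahead.* Compute $(k',\hat\sigma_W)=\mathrm{Sketch}(W,\alpha_l)$.
> 3. *Read.* For each $V_i\ne0$, compute $R_i=\mathrm{Read}(V_i,W_i,s_i)$, where
> $$s_i=\Big\lceil\frac{\operatorname{tr}(W_i\hat\sigma)+k\alpha_l}{2^i\alpha_l}\Big\rceil.$$
> With $J_i=W_i-V_i/2$, set $\tilde\sigma=\hat\sigma_W+\sum_i(R_iJ_i+J_iR_i^*)$.
> 4. *Refit.* Let $\sigma'_l$ minimize $\|\tilde\sigma-A\|^2_{A+\alpha_l}$ over PSD operators $A$ on $P_l$ with $\operatorname{tr}A\le1$.
> 5. *Peel.* Let $Q_l$ be the spectral subspace of $\sigma'_l$ for $(\alpha_l,\infty)$. Set $A_l=\sigma'_lQ_l$ and $P_{l+1}=P_l-Q_l$.
> 6. *Skip empty scales.* Visit any basis of $P_{l+1}$, and let $\hat t_{l+1}$ be the sum of the recorded frequencies. Set $\theta_{l+1}=\min\{\alpha_l,\hat t_{l+1}\}$.
>
> **Output:** $\sum_lA_l$, normalized to trace one. If this sum is zero, or if the run would exceed $C_1r$ visits, stop and output $I/d$.

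The classical work consists of eigendecompositions and convex programs.

**Why look ahead.** The estimate of Step 1 is accurate enough to plan the measurements of Step 3, but not to remove eigenvectors. Step 2 learns the next window of the spectrum before anything is removed. Steps 2 and 3 together reduce the expected mass that leaks into $P_{l+1}$ to $O(\eta)$ per visit, which is already the final accuracy.

**Why the cost amortizes.** Epoch $l$ pays mainly for eigenvalues between $\beta_l=\sqrt{\alpha_l\eta}$ and $\theta_l$. Since $\theta_{l+2}\le\beta_l$, these windows have bounded overlap.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all $d,r$ and $\gamma\in(0,1)$, LAP with $\eta=c\gamma/r$ makes $O(r)$ switches and uses $O(dr^2/\gamma)$ copies. On every state of rank at most $r$, it attains infidelity at most $\gamma$ with probability at least $2/3$.*

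### 3.3 Lower Bound on Copy Complexity

LAP adapts only at a few prescribed points. A policy that reacts to every outcome might seem able to use fewer bases. The next theorem rules this out, even for the weaker trace-norm requirement.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $d,r$, all $S\ge0$ and all $\epsilon\in(0,c]$. Suppose an $S$-switch policy with $n$ copies achieves $\|\hat\rho-\rho\|_1\le\epsilon$ with probability at least $2/3$ on every state of rank at most $r$. Then*
$$n\ge c\,\frac{dr^2}{\epsilon^2}\exp\Big(\frac{cr}{S+1}\Big).$$

Theorems 1 and 2, together with (1), give the characterization.

**Corollary 1.** *Let $\gamma$ be below an absolute constant.*

*(i) If $S\ge Cr$, then $n_S^*(d,r,\gamma)=\Theta(dr^2/\gamma)$.*

*(ii) If $n_S^*(d,r,\gamma)\le A\,dr^2/\gamma$ for some $A\ge2$, then $S+1\ge cr/\log A$.*

### 3.4 Relationship between Switches and Adaptivity

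Adaptivity is necessary for optimal infidelity. For full-rank states, nonadaptive policies need $\Omega(d^3/\gamma^2)$ copies (Haah et al. 2017), however many bases they use. Corollary 1 shows that this adaptivity costs only a constant factor in settings. Merely identifying all full-rank states from fixed bases takes at least $d+1$ of them, and $O(d)$ adaptive bases already attain $O(d^3/\gamma)$ copies.

## 4. General Spectra

The analysis of LAP uses the rank only through the effective rank.

**Theorem 3.** *For all $d,r$ and $\eta\in(0,1]$, LAP makes at most $Cr$ switches and uses at most $Cdr/\eta$ copies. On every state with $\kappa_\eta(\rho)\le r$, it attains infidelity at most $Cr\eta$ with probability at least $2/3$.*

Theorem 1 follows because $\kappa_\eta(\rho)\le\operatorname{rank}\rho$. Moreover, $\kappa_\eta(\rho)\le r+\tau_r(\rho)/\eta$. Running LAP with parameter $\min\{2r,d\}$ therefore extends Theorem 1 to all states with $\tau_r(\rho)\le c\gamma$.

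## 5. Row Reading and Lower Bound Analysis

### 5.1 Reading Rows of a State

**Proposition 2.** *Let $0\ne V\subseteq P$, and let $s\ge\dim V$ be an integer. There is a nonadaptive procedure Read$(V,P,s)$ that makes at most $Cs$ visits and returns a matrix $R=VRP$ with*
$$\mathbb ER=V\rho P,\qquad \mathbb E(R-\mathbb ER)(R-\mathbb ER)^*\preceq\frac{C\eta\operatorname{tr}\rho_P}{s}\,V.$$

The procedure takes a Fourier basis of $P$ and modulates each coordinate of $V$ at its own frequency. Each wanted off-diagonal entry then occupies a frequency that no other entry shares.

The matrix form of the variance bound matters. Sketch may misjudge a few directions badly, and Proposition 2 shows that the noise of Step 3 does not concentrate on them.

### 5.2 The Three-Step Approach to Establish Theorem 2

We take $\rho$ proportional to $XX^*$, where $X$ is a Gaussian perturbation of a fixed matrix with order $r$ columns.

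**Step 1: information needed.** A successful policy must acquire $\Omega(dr)$ nats about $X$.

**Step 2: information per copy.** A Fisher information bound limits $n$ copies to $O(n\epsilon^2/r)$ nats. We use the log-Sobolev comparison of Aras et al. (2019), which Keskin et al. (2026) also apply to tomography.

**Step 3: information per basis.** We condition on a noisy copy $Y$ of $X$. The noise is independent of the policy's choices, so $Y$ predicts the probabilities in every basis the policy selects. Each basis then carries only $d$ times a logarithmic amount of further information.

## 6. Concluding Remarks

Order $r$ bases are necessary and sufficient for copy-optimal tomography of rank-$r$ states, both in infidelity and in trace norm. We have not optimized the constants, and we do not identify the exact critical ratio $S/r$. For budgets far below $r$ we prove only a lower bound, and the copy complexity there may be infinite. It also remains open whether the same guarantees are possible with bases implemented by small circuits.

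## References

- Aras E, Lee K-Y, Pananjady A, Courtade TA (2019) A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*.
- Baldwin CH, Deutsch IH, Kalev A (2016) Strictly-complete measurements for bounded-rank quantum-state tomography. *Phys. Rev. A* 93.
- Brandão FGSL, Kueng R, França DS (2020) Fast and robust quantum state tomography from few basis measurements. arXiv preprint.
- Candès EJ, Plan Y (2011) Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory* 57.
- Cesa-Bianchi N, Dekel O, Shamir O (2013) Online learning with switching costs and other adaptive adversaries. *NeurIPS*.
- Chen S, Huang B, Li J, Liu A, Sellke M (2023) When does adaptivity help for quantum state learning? *FOCS*.
- Chen Y, Chi Y, Goldsmith AJ (2015) Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Trans. Inf. Theory* 61.
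- Cho G, Kim D (2026) Shadow bootstrapping: Nearly minimal-setting pure-state tomography with shallow Clifford measurements. arXiv:2611.06073.
- Cho G, Oh C, Kim D (2026) Quantum state learning beyond approximate unitary designs. arXiv:2609.39994.
- Flammia ST, O'Donnell R (2024) Quantum chi-squared tomography and mutual information testing. *Quantum* 8.
- Gao J (2015) Quantum union bounds for sequential projective measurements. *Phys. Rev. A* 92.
- Guţă M, Kahn J, Kueng R, Tropp JA (2020) Fast state tomography with optimal error bounds. *J. Phys. A* 53.
- Haah J, Harrow AW, Ji Z, Wu X, Yu N (2017) Sample-optimal tomography of quantum states. *IEEE Trans. Inf. Theory* 63.
- Kabanava M, Kueng R, Rauhut H, Terstiege U (2016) Stable low-rank matrix recovery via null space properties. *Inf. Inference* 5.
- Keskin U, Luo J, Majid M, Radzihovsky M (2026) Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.
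- Mahler DH, Rozema LA, Darabi A, Ferrie C, Blume-Kohout R, Steinberg AM (2013) Adaptive quantum state tomography improves accuracy quadratically. *Phys. Rev. Lett.* 111.
- Meckes E, Meckes M (2013) Spectral measures of powers of random matrices. *Electron. Commun. Probab.* 18.
- Nayak A, Zhou X (2026) Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.
- Perchet V, Rigollet P, Chassang S, Snowberg E (2016) Batched bandit problems. *Ann. Statist.* 44.
- Roy A, Scott AJ (2007) Weighted complex projective 2-designs from bases. *J. Math. Phys.* 48.
- Simchi-Levi D, Xu Y (2019) Phase transitions and cyclic phenomena in bandits with switching constraints. *NeurIPS*.
- Voroninski V (2013) Quantum tomography from few full-rank observables. arXiv preprint.

# Appendices

**Part I. Proofs of Upper Bounds**

## A. Proofs of Lemma 1 and Proposition 1

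### A.1 Proof of Lemma 1

Let $q=112^2k$, and take the columns of $s=Cq$ independent Haar unitaries $U_j$. Write $X^\circ=X-(\operatorname{tr}X)I/D$ and $\mathcal N_0(X)=\mathcal N(X^\circ)$. Note that $|\operatorname{tr}X|\le\mathcal N(X)$, and hence $\mathcal N_0\le2\mathcal N$.

*Mean.* We have $\mathbb E\mathcal N_0(X)=\mathbb E|g^*X^\circ g|$ for a standard complex Gaussian vector $g$. The variable $g^*X^\circ g$ is a weighted sum of independent centered exponentials. Its second moment is $\|X^\circ\|_F^2$, and its fourth moment is at most $9\|X^\circ\|_F^4$. Hölder's inequality gives
$$\tfrac13\|X^\circ\|_F\le\mathbb E\mathcal N_0(X)\le\|X^\circ\|_F.$$

*Concentration.* An $L$-Lipschitz function on $U(D)^s$, with the Frobenius product metric, deviates from its mean by more than $x$ with probability at most $2e^{-Dx^2/(12L^2)}$ (Meckes and Meckes 2013, Corollary 17). The $\ell_1$ norm of the diagonal is at most the trace norm, and
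$$\|U^*X^\circ U-U'^*X^\circ U'\|_1\le2\|X\|_F\|U-U'\|_F.$$
So we may take $L=2\|X\|_F/\sqrt s$ for $\mathcal N_0(X)$.

*Low-rank matrices.* Let $\xi=1/36$, and let $\mathcal R$ be the set of Hermitian matrices of rank at most $q$ and Frobenius norm one. It has a $\xi$-net of size $e^{O(Dq)}$ (Candès and Plan 2011, Lemma 3.1, applied to the real representation). For $C$ large, with probability at least $1-e^{-Dq}$, every net point has $\mathcal N_0$ within $\xi$ of its mean. Assume this event.

Put $M=\sup_{\mathcal R}\mathcal N_0$. A difference of two points of $\mathcal R$ splits into two orthogonal Hermitian matrices of rank at most $q$. Therefore $M\le1+\xi+2\xi M$, so $M\le2$. It follows that $\mathcal N_0(X)\ge\|X^\circ\|_F/3-6\xi$ on $\mathcal R$. By homogeneity, every Hermitian $X$ of rank at most $q$ satisfies
$$\mathcal N_0(X)\le2\|X\|_F,\qquad\|X^\circ\|_F\le3\mathcal N_0(X)+\tfrac12\|X\|_F.$$

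*General matrices.* Write $X=X_0+X_1+\cdots$ by grouping the eigenvalues, in decreasing absolute value, into blocks of size $q$. Then $z:=\sum_{i\ge1}\|X_i\|_F\le\|X\|_1/\sqrt q$, and
$$\|X\|_F\le|\operatorname{tr}X|+\|X_0^\circ\|_F+z\le\mathcal N(X)+3\big(\mathcal N_0(X)+2z\big)+\tfrac12\|X\|_F+z.$$
Thus $\|X\|_F\le14\mathcal N(X)+14z$, which gives (2). ∎

### A.2 Stable Recovery

**Lemma 2.** *Assume (2). Let $A,A'$ be PSD and $X=A-A'$. Then*
$$\|X\|_1+\sqrt k\|X\|_F\le C\big(\tau_k(A)+\sqrt k\,\mathcal N(X)\big).$$

*Proof.* Let $\Pi$ project away from the top $k$ eigenvectors of $A$. The matrix $X_0=X-\Pi X\Pi$ has rank at most $2k$, so $\|X_0\|_1\le\sqrt{2k}\|X\|_F$. By positivity,
$$\|\Pi X\Pi\|_1\le\operatorname{tr}\Pi(A+A')=2\tau_k(A)-\operatorname{tr}(\Pi X)\le2\tau_k(A)+\mathcal N(X)+\|X_0\|_1.$$
Hence $\|X\|_1\le2\tau_k(A)+\mathcal N(X)+2\sqrt{2k}\|X\|_F$. Substitute (2) and use $2\sqrt2/8<1$ to bound $\|X\|_1$. A second use of (2) bounds $\|X\|_F$. ∎

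### A.3 Proof of Proposition 1

Consider a visit in $P$, with exact probabilities $p_i$, and let $t=\operatorname{tr}\rho_P$. Call the visit *accurate* if
$$\sum_i|\hat p_i-p_i|\le\sqrt{\eta t}+\eta.$$
The left side is a maximum over at most $2^d$ sign patterns. For each pattern, it is the deviation of an average of $m$ independent variables in $[-1,1]$ with second moment at most $t$. By Bernstein's inequality, conditionally on the past,
$$\mathbb P(\text{the visit is inaccurate})\le2^de^{-m\eta/2}\le2^de^{-C_0d/2}.\tag{3}$$
If all visits of Fit$(P,k)$ are accurate, optimality of $\hat\sigma$ gives
$$\mathcal N(\hat\sigma-\rho_P)\le2\sqrt{\eta t}+2\eta.\tag{4}$$

Fit$(I,r)$ makes $O(r)\le O(d)$ visits, so for large $C_0$ they are all accurate with probability at least $2/3$. Lemma 2 with $A=\rho$ then gives $\|\hat\sigma-\rho\|_1\le C\sqrt{r\eta}\le\epsilon/2$. Normalization at most doubles this error. ∎

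## B. Proof of Proposition 2

Let $D=\dim P$, $q=\dim V$, $\sigma=\rho_P$ and $t=\operatorname{tr}\sigma$. We may assume $q\le\lceil D/2\rceil$. Otherwise, split $V$ into two such parts and read them separately. The two errors are independent and centered, so their second moments add.

**The bases.** Choose an orthonormal basis $e_1,\dots,e_D$ of $P$ whose first $q$ vectors span $V$. Choose a prime $p\in(2s,4s]$ and put $N=4p$. Let $c_a=p+(a^2\bmod p)$ for $a\le q$, and $c_a=0$ for $a>q$. Since $p>2q$, the numbers $c_1,\dots,c_q$ are distinct elements of $[p,2p)$. Define
$$f_{\ell,j}=\frac1{\sqrt D}\sum_{a=1}^D\exp\Big(2\pi\mathrm i\Big(\frac{\ell c_a}N+\frac{ja}D\Big)\Big)e_a,\qquad\ell\in\mathbb Z_N,\ j\in\mathbb Z_D.$$
For each $\ell$ this is an orthonormal basis of $P$. Visit all $N$ bases and form
$$\Phi=\frac DN\sum_{\ell,j}\hat p_{\ell,j}\,Vf_{\ell,j}f_{\ell,j}^*.$$

**The mean.** Fix $a\le q$. By orthogonality of characters, $(\mathbb E\Phi)_{ab}$ is the sum of $\sigma_{a'b'}$ over the pairs satisfying
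$$a'-b'\equiv a-b\pmod D,\qquad c_{a'}-c_{b'}=c_a-c_b.$$
The second condition is initially a congruence modulo $4p$. It is an equality because both sides lie in $(-2p,2p)$. There are three cases.

- If $b=a$, the solutions are all pairs with $a'=b'$, and the sum is $t$.
- If $b>q$, then $c_{a'}-c_{b'}\ge p$, which forces $a'\le q<b'$. Thus $c_{a'}=c_a$, so $a'=a$ and $b'=b$.
- If $b\le q$ and $b\ne a$, then $0<|c_{a'}-c_{b'}|<p$, which forces $a',b'\le q$. As $2q-2<D$, we get $a'-b'=a-b$. Dividing $a'^2-b'^2\equiv a^2-b^2\pmod p$ by $a-b$ gives $a'+b'\equiv a+b\pmod p$. Since $p>2q$, again $(a',b')=(a,b)$.

Therefore
$$\mathbb E\Phi=V\sigma+\sum_{a\le q}(t-\sigma_{aa})e_ae_a^*.$$

**The variance.** The matrix $\Phi$ is an average of $Nm$ independent matrices. Each equals $DVff^*$ when the outcome is a vector $f$ in $P$, and zero otherwise. Hence
$$\mathbb E(\Phi-\mathbb E\Phi)(\Phi-\mathbb E\Phi)^*\preceq\frac{D^2}{N^2m}\sum_{\ell,j}p_{\ell,j}Vf_{\ell,j}f_{\ell,j}^*V=\frac D{Nm}(\mathbb E\Phi)V\preceq\frac{2Dt}{Nm}V.$$

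**The diagonal.** Visit the basis $e_1,\dots,e_D$ a further $s$ times. Let $\hat\pi_a$ be the fraction of these outcomes that lie in $\{1,\dots,D\}\setminus\{a\}$. It has mean $t-\sigma_{aa}$ and variance at most $t/(sm)$. Return
$$R=\Phi-\sum_{a\le q}\hat\pi_ae_ae_a^*.$$
Independence and $D/m\le\eta$ give both claims. ∎

## C. Proofs of Theorems 1 and 3

We first analyze an *ideal run*. It has no cap on the number of visits, and whenever a visit in Steps 1, 2 or 6 is inaccurate, its frequencies are replaced by the exact probabilities. The visits of Step 3 are unchanged. We return to the real run at the end.

Let $L$ be the number of epochs, and write
$$\sigma_l=\rho_{P_l},\qquad t_l=\operatorname{tr}\sigma_l,\qquad\beta_l=\sqrt{\alpha_l\eta}.$$
Accuracy in Step 6 gives
$$|\hat t_l-t_l|\le t_l/2+2\eta.\tag{5}$$
Constants denoted by $C$ do not depend on $\Lambda$, $C_0$ or $C_1$.

We use the Bures metric on PSD matrices,
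$$d_B(A,A')^2=\operatorname{tr}A+\operatorname{tr}A'-2\|\sqrt A\sqrt{A'}\|_1=\min_{GG^*=A,\ G'G'^*=A'}\|G-G'\|_F^2.$$
For a state $\rho$ and $A\ne0$, we have $1-F(\rho,A/\operatorname{tr}A)\le d_B(\rho,A)^2$, because $1+a-2\sqrt{aF}\ge1-F$ for all $a\ge0$. We also use Mirsky's inequality: the Euclidean distance between the ordered singular values of $G$ and $G'$ is at most $\|G-G'\|_F$.

### C.1 Analysis of Sketch

**Lemma 3.** *Let $\theta\ge\eta$, $\alpha=\sqrt{\theta\eta}$, $\sigma=\rho_P$ and $K=1+\kappa_\alpha(\sigma)+\operatorname{tr}\sigma/\theta$. In the ideal run, Sketch$(P,\theta)$ makes at most $CK$ visits, and its output satisfies*
$$k\le CK,\qquad\kappa_\alpha(\hat\sigma)\le2k,\qquad\|\hat\sigma-\sigma\|_1\le Ck\alpha,\qquad\|\hat\sigma-\sigma\|_F^2\le Ck\theta\eta.$$

*Proof.* Put $t=\operatorname{tr}\sigma$. By (4), every trial satisfies $|\operatorname{tr}\hat\sigma-t|\le t/2+4\eta$.

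Consider a trial with $k\ge K$. At most $K$ eigenvalues of $\sigma$ exceed $\alpha$, so $\tau_k(\sigma)\le K\alpha$. Also $\mathcal N(\hat\sigma-\sigma)\le4\sqrt K\alpha$. Lemma 2 with $A=\sigma$ yields
$$\tau_k(\hat\sigma)\le\tau_k(\sigma)+\|\hat\sigma-\sigma\|_1\le C\sqrt{kK}\,\alpha.$$
Moreover, $\operatorname{tr}\hat\sigma\le6K\theta$. Both stopping conditions hold once $k$ is a large enough multiple of $K$. Doubling then bounds the total number of visits.

At the stopping trial, $t\le10k\theta$, so $\mathcal N(\hat\sigma-\sigma)\le C\sqrt k\alpha$. Lemma 2, now with $A=\hat\sigma$, gives the two error bounds. Finally, $\kappa_\alpha(\hat\sigma)\le k+\tau_k(\hat\sigma)/\alpha\le2k$. ∎

### C.2 Analysis of One Epoch

We have $\|X\|_M^2=\langle X,\mathcal L_M^{-1}X\rangle$, where $\mathcal L_M(X)=MX+XM$. Hence $\|X\|_M$ decreases as $M$ increases in the PSD order. Directly from the definition,
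$$\|X^*\|_M=\|X\|_M\le\|M^{-1/2}X\|_F.\tag{6}$$
For positive definite $A,A'$ we also have
$$\|\sqrt A-\sqrt{A'}\|_F\le2\sqrt2\,\|A-A'\|_{A+A'}.\tag{7}$$
To see this, put $X=A'-A$ and $M_u=A+uX$, so that $M_u\succeq\min\{u,1-u\}(A+A')$. In an eigenbasis of $M_u$, the derivative of $\sqrt{M_u}$ has entries $X_{ab}/(\sqrt{\mu_a}+\sqrt{\mu_b})$. Its Frobenius norm is thus at most
$$\|X\|_{M_u}\le\min\{u,1-u\}^{-1/2}\|X\|_{A+A'}.$$
Integrating over $u\in[0,1]$ proves (7).

For $l\le L$, define
$$K_l=\kappa_{\beta_l}(\sigma_l)+t_l/\theta_l,\qquad\delta_l=\big\|\sqrt{\sigma_l+\alpha_l}-\sqrt{\sigma_l'+\alpha_l}\big\|_F^2.$$

**Lemma 4.** *In the ideal run, epoch $l$ has the following properties.*

*(a) It makes at most $CK_l$ visits.*

*(b) Conditionally on the history before the epoch, $\mathbb E\delta_l\le C\eta K_l$.*

*(c) $\|Q_l\sqrt{\sigma_l}-\sqrt{A_l}\|_F^2\le9\delta_l$.*

*(d) The eigenvalues of $\sigma_{l+1}$ that exceed $4\alpha_l$ sum to at most $16\delta_l$.*

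*Proof.* We drop the subscript $l$. Since $256\eta<\theta\le\hat t$, (5) gives $\theta\le2t$, and so $K\ge1/2$.

(a) Lemma 3 gives $k\le CK$ and
$$\operatorname{tr}\rho_W\le\alpha\,\kappa_\alpha(\hat\sigma)+\|\hat\sigma-\sigma\|_1\le Ck\alpha.$$
By eigenvalue interlacing, $\kappa_\beta(\rho_W)\le\kappa_\beta(\sigma)$. Lemma 3, applied to Step 2, therefore gives
$$k'\le CK,\qquad\|\hat\sigma_W-\rho_W\|_F^2\le CK\alpha\eta.\tag{8}$$

For $V_i\ne0$, the ratio defining $s_i$ is at least $\dim V_i$. So Read is applicable, and rounding at most doubles the ratio. An eigenvalue $x$ of $\hat\sigma$ contributes to $\operatorname{tr}(W_i\hat\sigma)$ only if $x\le2^{i+1}\alpha$. The sum of $x/(2^i\alpha)$ over these $i\ge0$ is at most $4\min\{1,x/\alpha\}$. Thus
$$\sum_is_i\le2\big(4\kappa_\alpha(\hat\sigma)+2k\big)\le20k.$$

(b) Condition also on Steps 1 and 2. Let $R_i^0=V_i\sigma W_i$. Block decomposition gives
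$$\sigma=\rho_W+\sum_i\big(R_i^0J_i+J_i(R_i^0)^*\big).$$
Therefore $\tilde\sigma-\sigma=(\hat\sigma_W-\rho_W)+Z+Z^*$, where $Z=\sum_i(R_i-R_i^0)J_i$.

The terms of $Z$ are independent and centered, and $\|J_i\|\le1$. In addition,
$$\operatorname{tr}\rho_{W_i}\le\operatorname{tr}(W_i\hat\sigma)+Ck\alpha\le Cs_i2^i\alpha.$$
Proposition 2 now gives
$$\mathbb EZZ^*\preceq C\eta\sum_i2^i\alpha V_i\preceq C\eta\,\hat\sigma.$$
By (6) and (8),
$$\mathbb E\|\tilde\sigma-\sigma\|_{\sigma+\alpha}^2\le CK\eta+C\eta\operatorname{tr}\big((\sigma+\alpha)^{-1}\hat\sigma\big)\le CK\eta,$$
because the trace is at most $\kappa_\alpha(\sigma)+\|\hat\sigma-\sigma\|_1/\alpha\le CK$.

The matrix $\sigma$ is feasible in Step 4. By monotonicity of the weighted norm,
$$\|\sigma-\sigma'\|_{\sigma+\sigma'+2\alpha}\le\|\tilde\sigma-\sigma\|_{\sigma+\alpha}+\|\tilde\sigma-\sigma'\|_{\sigma'+\alpha}\le2\|\tilde\sigma-\sigma\|_{\sigma+\alpha}.$$
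Inequality (7) completes the proof of (b).

(c) Let $(x_a,u_a)$ and $(y_b,v_b)$ be the eigenpairs of $\sigma'$ and $\sigma$. Then
$$\delta=\sum_{a,b}|u_a^*v_b|^2\big(\sqrt{x_a+\alpha}-\sqrt{y_b+\alpha}\big)^2,$$
$$\|Q\sqrt\sigma-\sqrt A\|_F^2=\sum_{a:x_a>\alpha}\sum_b|u_a^*v_b|^2\big(\sqrt{x_a}-\sqrt{y_b}\big)^2.$$
For $x>\alpha$ we have $\sqrt{x+\alpha}+\sqrt{y+\alpha}\le3(\sqrt x+\sqrt y)$. Hence $|\sqrt x-\sqrt y|\le3|\sqrt{x+\alpha}-\sqrt{y+\alpha}|$, which proves (c).

(d) Let $\mu_b$ be the eigenvalues of $\sigma_{l+1}$. The map $P_{l+1}\sqrt{\sigma+\alpha}$ into $P_{l+1}$ has singular values $\sqrt{\mu_b+\alpha}$. It is within Frobenius distance $\sqrt\delta$ of $P_{l+1}\sqrt{\sigma'+\alpha}$, whose operator norm is at most $\sqrt{2\alpha}$. If $\mu_b>4\alpha$, then $\sqrt{\mu_b+\alpha}-\sqrt{2\alpha}\ge\sqrt{\mu_b}/4$. Mirsky's inequality proves (d). ∎

### C.3 Combining the Epochs

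The triangle inequality would lose a factor equal to the number of epochs. We instead use the quantum union bound of Gao (2015).

Let $E_1,\dots,E_h$ be orthogonal projectors, and put $\psi_0=\psi$, $\psi_j=E_j\psi_{j-1}$ and $b=\sum_j\|(I-E_j)\psi\|^2$. Then
$$\|\psi\|^2-\|\psi_h\|^2\le4b,\qquad\|\psi-\psi_h\|^2\le b.\tag{9}$$
For completeness, let $a=\|\psi\|^2-\|\psi_h\|^2=\sum_j\|(I-E_j)\psi_{j-1}\|^2$. Both bounds follow from
$$a+\|\psi-\psi_h\|^2=2\operatorname{Re}\sum_j\big\langle(I-E_j)\psi,(I-E_j)\psi_{j-1}\big\rangle\le2\sqrt{ab}.$$

**Lemma 5.** *For every $h\le L+1$,*
$$d_B\Big(\rho,\ \sum_{l<h}A_l+\sigma_h\Big)^2\le C\sum_{l<h}\delta_l.$$

*Proof.* Within this proof, redefine $Q_h=P_h$, $A_h=\sigma_h$ and $\delta_h=0$, and view all operators as $d\times d$ matrices. By polar decomposition, $P_l\sqrt\rho=\sqrt{\sigma_l}\,O_l$ for some unitary $O_l$. Put $G_l=Q_l\sqrt\rho$ and $\Pi_l=O_l^*Q_lO_l$. Lemma 4(c) gives
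$$\|G_l(I-\Pi_l)\|_F^2\le\|G_l-\sqrt{A_l}O_l\|_F^2\le9\delta_l,$$
$$\sum_{l<j\le h}\|G_j\Pi_l\|_F^2=\|P_{l+1}\sqrt{\sigma_l}\,Q_l\|_F^2\le9\delta_l\qquad(l<h).$$
Hence the numbers $b_l=\sum_{j<l}\|G_l\Pi_j\|_F^2+\|G_l(I-\Pi_l)\|_F^2$ satisfy $\sum_lb_l\le18\sum_l\delta_l$.

Let $N_l=(I-\Pi_1)\cdots(I-\Pi_{l-1})$ and $H_l=G_lN_l\Pi_l$. Right multiplication by a projector is an orthogonal projector on the space of matrices. So (9) gives
$$\|G_l\|_F^2-\|H_l\|_F^2\le4b_l,\qquad\|G_l-H_l\|_F^2\le b_l.$$

The matrix $U=\sum_{l\le h}N_lO_l^*Q_l$ is a contraction, since
$$UU^*=\sum_lN_l\Pi_lN_l^*=\sum_l(N_lN_l^*-N_{l+1}N_{l+1}^*)\preceq I.$$
With $A=\sum_{l\le h}A_l$, we conclude that
$$\begin{aligned}d_B(\rho,A)^2&\le\operatorname{tr}\rho+\operatorname{tr}A-2\operatorname{Re}\operatorname{tr}(\sqrt A\sqrt\rho\,U)\\&=\sum_l\Big(\|G_l\|_F^2-\|H_l\|_F^2+\|H_l-\sqrt{A_l}O_l\|_F^2\Big)\\&\le\sum_l(6b_l+18\delta_l)\le126\sum_l\delta_l.\qquad\blacksquare\end{aligned}$$

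### C.4 Amortizing the Visits

Let $\Delta=\sum_{l\le L}\delta_l$ and $\bar\theta_l=\max\{\theta_l,\Lambda\eta\}$. Write $\lambda_b=\lambda_b(\rho)$.

**Lemma 6.** *For every $l\le L+1$ and $0<x\le\bar\theta_l$,*
$$\kappa_x(\sigma_l)+\frac{t_l}{\bar\theta_l}\le C\sum_{b:\lambda_b\le16\bar\theta_l}\min\{1,\lambda_b/x\}+\frac{C\Delta}x.$$

*Proof.* We first claim that the eigenvalues of $\sigma_l$ above $4\bar\theta_l$ sum to at most $16\Delta$. If $\theta_l=\alpha_{l-1}$, this is Lemma 4(d). Otherwise $\theta_l=\hat t_l$, and (5) shows that there are no such eigenvalues. These eigenvalues therefore contribute at most $32\Delta/x$ to the left side.

Every other eigenvalue $\mu$ contributes at most $5\min\{1,\mu/x\}$. The spectrum of $\sigma_l$ is part of the spectrum of the block-diagonal matrix in Lemma 5. By Mirsky's inequality, its eigenvalues can be matched injectively to eigenvalues $\lambda$ of $\rho$ so that $\sum(\sqrt\mu-\sqrt\lambda)^2\le C\Delta$.

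Consider a matched pair with $\mu\le4\bar\theta_l$. If $\lambda>16\bar\theta_l$, then $1\le(\sqrt\mu-\sqrt\lambda)^2/x$. Otherwise, use
$$\min\{1,\mu/x\}\le2\min\{1,\lambda/x\}+2(\sqrt\mu-\sqrt\lambda)^2/x.$$
Summing over the pairs proves the lemma. ∎

For $l\le L$, the schedule satisfies $\theta_{l+1}\le\theta_l/16$ and $\beta_l>\Lambda^{1/4}\eta$. For $l<L$, it also satisfies $\beta_{l+1}\le\beta_l/2$ and $\theta_{l+2}\le\beta_l$. In particular, $\sum_{l\le L}1/\beta_l\le2/(\Lambda^{1/4}\eta)$.

Fix $\lambda>0$. The epochs with $\beta_l\ge\lambda$ satisfy $\sum\lambda/\beta_l\le2\min\{1,\lambda/\eta\}$. At most three epochs have $\beta_l<\lambda\le16\theta_l$, since three epochs after the first of them the threshold is below $\lambda/16$. Such epochs exist only if $\lambda>\eta$. Thus
$$\sum_{l\le L}\mathbf 1\{\lambda\le16\theta_l\}\min\{1,\lambda/\beta_l\}\le5\min\{1,\lambda/\eta\}.$$
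Apply Lemma 6 with $x=\beta_l$ and sum over the epochs:
$$\sum_{l\le L}K_l\le C\kappa_\eta(\rho)+\frac{C\Delta}{\Lambda^{1/4}\eta}.\tag{10}$$

By Lemma 4(b), $\mathbb E\Delta\le C\eta\,\mathbb E\sum_lK_l$. These expectations are finite, because $L\le1+\log(1/\eta)$ and $K_l\le d+1/\eta$. Choose the absolute constant $\Lambda$ so large that the expectation of the last term of (10) is at most $\frac12\mathbb E\sum_lK_l$. Then
$$\mathbb E\sum_lK_l\le C\kappa_\eta(\rho),\qquad\mathbb E\Delta\le C\eta\,\kappa_\eta(\rho).\tag{11}$$

### C.5 Completing the Proof

Lemma 6 with $l=L+1$ and $x=\bar\theta_{L+1}=\Lambda\eta$ gives $t_{L+1}\le C\Lambda\eta\,\kappa_\eta(\rho)+C\Delta$. By Lemma 5 and the triangle inequality,
$$d_B\Big(\rho,\sum_{l\le L}A_l\Big)^2\le C\Delta+2t_{L+1}.$$

Now assume $\kappa_\eta(\rho)\le r$. By (11) and Lemma 4(a), there is an absolute constant $C'$, independent of $C_0$ and $C_1$, for which the ideal run satisfies
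$$\mathbb E[\text{number of visits}]\le C'r,\qquad\mathbb E[1-F(\rho,\hat\rho)]\le C'r\eta.$$
Take $C_1=10C'$. By Markov's inequality, with probability at least $0.8$ the ideal run finishes within $C_1r$ visits and has infidelity at most $C_1r\eta$.

Couple the real and ideal runs until the first inaccurate visit. By (3), they differ during the first $C_1r$ visits with probability at most $C_1d\,2^de^{-C_0d/2}$. This is at most $0.1$ for a large absolute $C_0$.

The real run therefore succeeds with probability at least $0.7$. It always makes at most $C_1r$ visits, of $m=O(d/\eta)$ copies each. This proves Theorem 3, and Theorem 1 follows on taking $\eta=c\gamma/r$. ∎

**Part II. Proof of the Lower Bound**

## D. Proof of Theorem 2

Let $k=\min\{r,\lfloor d/2\rfloor\}$, so that $k\ge r/3$. Put $\nu=\sqrt d/(K\epsilon)$, where $K$ is a large absolute constant chosen in D.1.

Let $H$ be a $d\times k$ matrix of independent standard complex Gaussians, conditioned on $\|H\|\le\nu/2$. Before conditioning, $\mathbb E\|H\|\le C\sqrt d$. So for $\epsilon$ below an absolute constant, this event has probability at least $1/2$, and conditioning at most doubles the density. Define
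$$X=\nu\begin{pmatrix}I_k\\0\end{pmatrix}+H,\qquad\rho_X=\frac{XX^*}{\|X\|_F^2}.$$
Then $\rho_X$ has rank at most $r$, and $\nu^2k/4\le\|X\|_F^2\le9\nu^2k/4$.

By fixing its random seed, we may assume that the policy is deterministic and succeeds with probability at least $2/3$ under this prior. Let $\mathcal T$ be its transcript, and let $\mathsf I=\mathsf I(X;\mathcal T)$ be the mutual information.

### D.1 Information Needed

Fix a state $\hat\rho$. Suppose that $X=\binom AB$ and $X'=\binom A{B'}$ lie in the support of the prior, have the same top block, and both give states within $\epsilon$ of $\hat\rho$.

We have $\|A^{-1}\|\le2/\nu$ and $\|B\|\le\nu/2$. Hence $N=(-BA^{-1}\ \ I)$ has norm at most $\sqrt2$, and $NX=0$. Consequently,
$$N(\rho_{X'}-\rho_X)\binom{I_k}0=\frac{(B'-B)A^*}{\|X'\|_F^2},$$
which implies
$$\|B-B'\|_1\le13\,\epsilon\nu k=13k\sqrt d/K.$$
Given $A$, success thus confines $B$ to a trace-norm ball of this radius, in complex dimension $M=(d-k)k\ge dk/2$.

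Urysohn's inequality says that a convex body has no more volume than the Euclidean ball of the same mean width. For the unit trace-norm ball, that Euclidean ball has radius $\mathbb E\|G\|/\mathbb E\|G\|_F\le C/\sqrt k$, where $G$ is a $(d-k)\times k$ Gaussian matrix. Our ball therefore has at most the volume of a Euclidean ball of radius $R=C\sqrt M/K$. Its Gaussian measure is at most $R^{2M}/M!\le(C/K)^{2M}$.

An output independent of $X$ thus succeeds with probability at most $p_0=2(C/K)^{dk}$. Data processing applied to the success event gives
$$\mathsf I\ge\tfrac23\log(1/p_0)-\log2\ge4dk,\tag{12}$$
once $K$ is a sufficiently large absolute constant.

### D.2 Information per Copy

The prior is a Gaussian restricted to a convex set. By the Bakry–Émery criterion it satisfies $\operatorname{Ent}(f^2)\le C\,\mathbb E\|\nabla f\|^2$. Apply this to $f(X)=\mathbb P(\mathcal T=\omega\mid X)^{1/2}$ and sum over transcripts $\omega$:
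$$\mathsf I\le C\,\mathbb E\|\nabla_X\log\mathbb P(\mathcal T\mid X)\|^2.$$

For almost every $X$, the score is a sum of $n$ martingale differences. In any basis, the function $\sqrt{p_i}=\|u_i^*X\|/\|X\|_F$ has gradient norm at most $2/\|X\|_F$. Each difference therefore has conditional second moment
$$4\sum_i\|\nabla\sqrt{p_i}\|^2\le\frac{64d}{\nu^2k}.$$
Hence $\mathsf I\le CK^2n\epsilon^2/k$. Together with (12), this gives
$$n\ge c\,dk^2/\epsilon^2.\tag{13}$$

### D.3 Information per Basis

Assume $S+1\le k/8$, and in this subsection let $m=\lceil n/(S+1)\rceil$.

**Reduction to blocks.** Simulate the policy by measuring $m$ copies at a time in its current basis, and discard unused outcomes when it switches. This takes at most $J=2(S+1)$ blocks, and we pad to exactly $J$. Let $\mathcal T=(\mathcal T_1,\dots,\mathcal T_J)$ now denote all these outcomes, and again put $\mathsf I=\mathsf I(X;\mathcal T)$. Inequality (12) still holds.

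**Side information.** Let $Y=X+Z$, where $Z$ is a standard complex Gaussian matrix independent of $(X,\mathcal T)$. Since $\mathbb E\|H\|_F^2\le2dk$, the Gaussian channel bound gives $\mathsf I(X;Y)\le dk\log3$. By the chain rule,
$$\mathsf I\le dk\log3+\sum_{j=1}^J\mathsf I(X;\mathcal T_j\mid Y,\mathcal T_{<j}).\tag{14}$$
Fix a block $j$. Its basis $(u_i)$ is determined by $\mathcal T_{<j}$. Put $x_i=\|u_i^*X\|$, so that the outcome probabilities are $p_i=x_i^2/\|X\|_F^2$.

**Quantizing the probabilities.** Define
$$h^2=\frac{\nu^2k}m,\qquad z_i=\lfloor x_i/h\rfloor+1,\qquad w_i=\frac{h^2z_i^2}{\|X\|_F^2}\ge p_i.$$
The distribution $\tilde p=w/\sum_iw_i$ depends only on $z$. Using $\log x\le x-1$ twice,
$$\mathrm{KL}(p\|\tilde p)\le\sum_i\frac{(w_i-p_i)^2}{w_i}\le4\sum_i(\sqrt{w_i}-\sqrt{p_i})^2\le\frac{16d}m.$$
Writing $\mathsf H$ for Shannon entropy, we obtain
$$\mathsf I(X;\mathcal T_j\mid Y,\mathcal T_{<j})\le\mathsf H(z\mid Y,\mathcal T_{<j})+16d.\tag{15}$$

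**Predicting the quantized values.** Let $y_i=\big(\|u_i^*Y\|^2-k\big)_+^{1/2}$. Conditionally on $(X,\mathcal T_{<j})$, the variable $\|u_i^*Y\|^2-k$ has mean $x_i^2$ and variance $2x_i^2+k$. Since $|y_i-x_i|\le|y_i^2-x_i^2|/x_i$,
$$\mathbb E\big[|y_i-x_i|\,\big|\,X,\mathcal T_{<j}\big]\le\sqrt{2+k/x_i^2}.$$

Every integer-valued variable $\zeta$ satisfies $\mathsf H(\zeta)\le\log3+2\mathbb E\log(1+|\zeta|)$, by comparison with the distribution proportional to $(1+|\zeta|)^{-2}$. Apply this to $\zeta_i=\lfloor x_i/h\rfloor-\lfloor y_i/h\rfloor$. Jensen's inequality gives
$$\mathsf H(z\mid Y,\mathcal T_{<j})\le d\log3+2d\log(2+1/h)+\mathbb E\sum_i\log(2+k/x_i^2).\tag{16}$$

**Outcomes of small probability.** It remains to bound the last sum. For a fixed basis and the unconditioned Gaussian, the rows $u_i^*X$ are independent. Bounding their density by its maximum gives $\mathbb P(x_i^2\le v)\le(ev/k)^k$. Hence $\mathbb E(2+k/x_i^2)^{k/2}\le C^k$.

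Let $\phi=\frac k2\sum_i\log(2+k/x_i^2)$. If $X$ and $\mathcal T_{<j}$ are drawn independently from their marginals, then $\mathbb Ee^\phi\le2C^{dk}$. Under their joint law, the Donsker–Varadhan inequality therefore gives
$$\mathbb E\phi\le\mathsf I(X;\mathcal T_{<j})+\log(2C^{dk})\le\mathsf I+Cdk.$$
Combining this with (15) and (16),
$$\mathsf I(X;\mathcal T_j\mid Y,\mathcal T_{<j})\le Cd\log(2+1/h)+2\mathsf I/k.$$

**Conclusion.** Substitute into (14). Since $2J/k\le1/2$,
$$\mathsf I/2\le dk\log3+CJd\log(2+1/h).$$
By (12), there is an absolute constant $c_1>0$ such that
$$\log(2+1/h)\ge u:=\frac{c_1k}{S+1}.$$
If $u\ge2$, then $1/h\ge e^u-2\ge e^{u/2}$, so $m\ge\nu^2ke^u\ge2$. Consequently,
$$n\ge\frac{(S+1)m}2\ge\frac{c_1}{2K^2}\cdot\frac{dk^2}{\epsilon^2}\cdot\frac{e^u}u\ge\frac{c_1}{2K^2}\cdot\frac{dk^2}{\epsilon^2}\,e^{u/2}.$$
As $k\ge r/3$, this is the claimed bound.

In the remaining cases, $u<2$ or $S+1>k/8$. Then $r/(S+1)$ is bounded by an absolute constant, and the claim follows from (13). ∎
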